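# ACCURACY OF THE UNMONITORED RITZ PAIRS IN THE RELAXED ARNOLDI METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relaxed Arnoldi method, the error in each matrix-vector product may be of order $\varepsilon$ divided by the residual norm of one monitored Ritz pair. We determine how much accuracy the other Ritz pairs retain as $\varepsilon\to0$. We consider the unrestarted method and two simple eigenvalues outside a convex set $\Omega$ that contains the field of values of the unwanted part of the matrix. The starting vector has components bounded away from zero along the wanted eigenvectors, and the total perturbation stays below a constant. The true and computed residuals of the unmonitored pair then differ by $O(\varepsilon^{1/\tau-\sigma})$ for every $\sigma>0$, where $\tau$ is an extremal ratio of Green's functions. Examples with a single inexact product show that $1/\tau$ is optimal. A finer bound, with matching examples, applies while the monitored residual is still at least $\varepsilon$. In that regime the unmonitored residual can always be trusted down to $\varepsilon$, up to factors $\varepsilon^{-\sigma}$, if and only if $\Omega$ lies on one side of the perpendicular bisector of the two eigenvalues. For the two ends of a symmetric spectrum with gaps $\delta$, both computed residuals can be about $\varepsilon$ while the unmonitored pair has only a fraction $O(\sqrt\delta)$ of the indicated digits.

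## 1. Introduction

Suppose that the Arnoldi method is applied to a matrix $A$ and a unit vector $v_1$, and that the $k$th product returns $Av_k+f_k$ in place of $Av_k$. After $m$ steps,

$$AV_m+F_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^*,\qquad F_m=[f_1,\dots,f_m].\tag{1.1}$$

Here $V_m$ has orthonormal columns and $H_m$ is upper Hessenberg with positive subdiagonal. For an eigenpair $(\theta,u)$ of $H_m$ with $\|u\|=1$, the method reports the *computed residual* $h_{m+1,m}v_{m+1}e_m^*u$. Its distance from the *true residual* $AV_mu-\theta V_mu$ is the *gap* $\|F_mu\|$.

For an eigenvalue $\lambda$ of $A$, let $\rho_k(\lambda)$ be the computed residual norm of the Ritz pair at step $k$ whose Ritz value is nearest to $\lambda$. Bouras and Frayssé [2] observed that $\|f_{k+1}\|$ may grow like $1/\rho_k(\lambda)$. Simoncini [8] explained this through the decay of the components of $u$, and proved that a rule of the form

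$$\|f_1\|\le\frac{\varepsilon}{m},\qquad \|f_{k+1}\|\le\frac{\varepsilon}{m\,\rho_k(\lambda)},\quad 1\le k<m,\tag{1.2}$$

keeps the gap of the monitored pair at the level $\varepsilon$. Her rule includes a separation factor and a test that convergence has set in; in the setting below these affect only constants. Freitag and Spence [4] and Xue and Elman [12] extended the analysis to invariant subspaces and implicit restarts. Pozza and Simoncini [6] derived tolerances for matrix functions from a priori decay bounds.

These results protect the quantities for which the tolerances were chosen. Remark 3.2 of [8], following [9, sec. 11], warns that other Ritz pairs can be damaged if they converge more slowly. Section 7 of [8] allows that they may feel the whole perturbation. As far as we know, the only a priori bound available for their gap is $\|F_m\|$, and (1.2) lets this reach $1/m$ when $\rho_k(\lambda)$ reaches $\varepsilon$.

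We determine how far the guarantee of [8] extends to a second eigenvalue $\mu$. Under the assumptions of section 2.1, and with $\|F_m\|$ below a constant, the unmonitored gap is bounded by a positive power of $\varepsilon$, and we find the best exponent. We also show that, before the monitored pair has converged, slowness is not what makes a residual misleading. If $\mu$ is the slower eigenvalue for every admissible spectrum, its gap is essentially no larger than its own computed residual. Digits are lost when $\mu$ first falls behind $\lambda$ and then catches up, and this is possible exactly when the bisector of $\lambda$ and $\mu$ cuts $\Omega$.

The proofs rest on one observation. The decay of *both* eigenvectors of $H_m$ up to position $k$ is governed by one polynomial, and their decay after position $k$ by another. The logarithm of the modulus of each polynomial is, after scaling, the Green's function of a lemniscate lying near $\Omega$. This ties the two decay rates together, however irregular the convergence may be.

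Green's functions and lemniscates are classical tools for exact Krylov methods [1, 3, 11]. The comparison of two residuals through the location of polynomial zeros, which gives Theorem 4.1(iii), was used for shifted linear systems by Frommer and Glässner [5].

Section 2 defines the exponents. Section 3 relates eigenvector components to polynomials, and section 4 derives the upper bounds. Section 5 constructs examples that attain them. Section 6 treats a monitored group of eigenvalues, and section 7 discusses the scope of the results.

Norms are Euclidean or spectral, $W(B)$ is the field of values of $B$, and $e_j$ is the $j$th coordinate vector. We write $z-M$ for $zI-M$. All arithmetic other than the products with $A$ is exact.

## 2. Ratios of convergence rates

### 2.1. Notation

Fix a compact convex set $\Omega\subset\mathbb C$, a set $\Lambda$ of $s\ge2$ points outside $\Omega$, and $K\ge1$. We assume that either $\Omega$ has interior points, or $\Omega$ is a real interval of positive length and $\Lambda\subset\mathbb R$. We call the latter the *real case*.

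The class $\mathcal A$ consists of all pairs $(A,v_1)$, of any dimension, with the following properties. First, $\|A\|\le K$ and $A$ is unitarily similar to

$$\begin{bmatrix}S&*\\0&B\end{bmatrix},\qquad S\in\mathbb C^{s\times s}\text{ with spectrum }\Lambda,\qquad W(B)\subset\Omega.\tag{2.1}$$

Second, the spectral projector $P_\zeta$ of each $\zeta\in\Lambda$ satisfies $\|P_\zeta v_1\|\ge1/K$. We fix distinct $\lambda,\mu\in\Lambda$, of which $\lambda$ is monitored.

For a compact set $E$ of positive capacity with equilibrium measure $\nu_E$, the Green's function is

$$g_E(z)=\int\log|z-t|\,d\nu_E(t)-\log\operatorname{cap}E .$$

It is nonnegative everywhere, and positive and harmonic outside the convex hull of $E$; see [7] for the potential theory used here. Define

$$\tau=\sup_{E\subset\Omega}\frac{g_E(\lambda)}{g_E(\mu)},\qquad \tau'=\sup_{E\subset\Omega}\frac{g_E(\mu)}{g_E(\lambda)}.\tag{2.2}$$

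Both numbers are finite by Harnack's inequality. We have

$$g_E(\lambda)-g_E(\mu)=\int\log\frac{|\lambda-t|}{|\mu-t|}\,d\nu_E(t).\tag{2.3}$$

This difference is bounded, while $g_E(\mu)\to\infty$ as $\operatorname{cap}E\to0$. Hence $\tau,\tau'\ge1$.

Formula (2.3) also shows that $\tau>1$ exactly when some point of $\Omega$ is strictly closer to $\mu$ than to $\lambda$, and symmetrically for $\tau'$. Since $\Omega$ is not contained in the bisector, $\tau\tau'>1$. Put

$$\alpha=\frac{\tau-1}{\tau\tau'-1},\qquad \alpha'=\frac{\tau'-1}{\tau\tau'-1}.\tag{2.4}$$

These numbers lie in $[0,1]$ and satisfy

$$\alpha'+\alpha\tau'=1,\qquad \frac{1-\alpha}{\tau}=\alpha',\qquad 1-\alpha-\alpha'=\frac{(\tau-1)(\tau'-1)}{\tau\tau'-1}.\tag{2.5}$$

Dilating $E$ by a factor close to one has the same effect on $g_E$ as moving $\lambda$ and $\mu$ slightly. By Harnack's inequality, it changes the ratios in (2.2) by a factor close to one, uniformly in $E$. In particular, the suprema may be restricted to sets in the relative interior of $\Omega$.

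### 2.2. The real case and a polynomial inequality

In the real case, (2.2) reduces to a maximization in one variable.

**Proposition 2.1.** *In the real case, normalize so that $\Omega=[-1,1]$ and $\mu<-1$. Then*

$$\tau=\sup_{-1<r\le1}\frac{g_{[-1,r]}(\lambda)}{g_{[-1,r]}(\mu)}.\tag{2.6}$$

*Moreover, let $\gamma(z)=\mathrm{const}+\int\log|z-t|\,d\nu(t)$, where $\nu$ is a probability measure on $\Omega$. If $\gamma\ge0$ on $\Omega$, then $0<\gamma(\lambda)\le\tau\gamma(\mu)$.*

*Proof.* Let $\tau_0$ be the right side of (2.6), so that $1\le\tau_0\le\tau$. Each $g_E$ is an admissible $\gamma$, so it suffices to prove $0<\gamma(\lambda)\le\tau_0\gamma(\mu)$.

Let $I=[-1,r]$. Let $\nu_z$ be the harmonic measure at $z$ for the complement of $I$, and $G(z,t)$ the Green's function of that complement with pole $t$, extended by zero for $t\in I$. The balayage identity [7, Ch. II] reads

$$\log|z-t|=\int\log|x-t|\,d\nu_z(x)+g_I(z)-G(z,t).$$

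Integration in $t$ gives

$$\gamma(z)=\int\gamma\,d\nu_z+g_I(z)-\int G(z,t)\,d\nu(t).\tag{2.7}$$

For $r=1$ the last term vanishes, so $\gamma>0$ off $\Omega$. If no point of $\Omega$ is closer to $\mu$ than to $\lambda$, then $\gamma(\lambda)\le\gamma(\mu)$ and we are done. Two cases remain.

Put $a=g_I(\lambda)$ and $b=g_I(\mu)$. Map $I$ increasingly and affinely onto $[-1,1]$. Then $\mu$ becomes $-\cosh b$ and $\lambda$ becomes $\pm\cosh a$. For real $z$, the density of $\nu_z$ becomes $\sqrt{z^2-1}/(\pi|z-x|\sqrt{1-x^2})$.

If $\lambda<\mu<-1$, take $r=1$. The maximum of $d\nu_\lambda/d\nu_\mu$ is $\tanh(a/2)/\tanh(b/2)\le a/b$. Thus (2.7) gives $\gamma(\lambda)\le(a/b)\gamma(\mu)$.

Otherwise $\lambda>1$ and $\lambda+1>|\mu+1|$. The maximum of $d\nu_\lambda/d\nu_\mu$ is now $M=\coth(a/2)\coth(b/2)$. The inequality $M\le a/b$ is equivalent to

$$a\tanh(a/2)-b\coth(b/2)\ge0.\tag{2.8}$$

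If (2.8) holds at $r=1$, we conclude as before. If not, note that its left side tends to $\log((\lambda+1)/|\mu+1|)>0$ as $r\downarrow-1$. We can therefore choose $r$ with $M=a/b$.

A point $t\in(r,1]$ is mapped to $\cosh y$ with $0<y<a$, and the Joukowski map gives

$$G(\lambda,t)=2\operatorname{artanh}\big(\tanh\tfrac y2\coth\tfrac a2\big),\qquad G(\mu,t)=2\operatorname{artanh}\big(\tanh\tfrac y2\tanh\tfrac b2\big).$$

Convexity of $\operatorname{artanh}$ implies $G(\lambda,t)\ge M\,G(\mu,t)$. Comparing the three terms of (2.7) gives $\gamma(\lambda)\le M\gamma(\mu)\le\tau_0\gamma(\mu)$. ∎

Let $\Omega_\eta$ be the closed $\eta$-neighborhood of $\Omega$, and $D_\zeta$ the closed disc of radius $\eta$ about $\zeta$.

**Lemma 2.2.** *Let $\tau_1>\tau$ and $\tau_1'>\tau'$. For all sufficiently small $\eta$, every polynomial $p$ with $|p|>1$ outside $\Omega_\eta$ satisfies*

$$|p(z)|\le|p(z')|^{\tau_1},\qquad |p(z')|\le|p(z)|^{\tau_1'}\qquad(z\in D_\lambda,\ z'\in D_\mu).$$

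*Proof.* The claim is clear for constant $p$. Otherwise $E=\{|p|\le1\}$ lies in $\Omega_\eta$, and $g_E=\log|p|/\deg p$ outside $E$. Harnack's inequality lets us replace $z,z'$ by $\lambda,\mu$ at the cost of a factor $1+O(\eta)$ in $g_E$. By symmetry, it remains to show that for sets $E_j\subset\Omega_{1/j}$, any limit of $g_{E_j}(\lambda)/g_{E_j}(\mu)$ is at most $\tau$.

If $\Omega$ has an interior point, dilations about it with ratios tending to one map $\Omega_{1/j}$ into $\Omega$, and the claim follows.

In the real case, pass to a subsequence along which the capacities converge and the equilibrium measures converge weakly. If the capacities tend to zero, the limit is $1$ by (2.3). Otherwise $g_{E_j}$ converges off $\Omega$ to a function $\gamma$ of the form in Proposition 2.1. It is nonnegative off $\Omega$, hence on $\Omega$ by upper semicontinuity, and that proposition applies. ∎

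## 3. Eigenvector components of the Arnoldi matrix

Fix $\eta$ so small that $\Omega_\eta$ and the discs $D_\zeta$, $\zeta\in\Lambda$, are pairwise disjoint. From now on, $c$ and $C$ denote positive constants depending only on $\Omega,\Lambda,K,\eta$. The notation $X\asymp Y$ means $cY\le X\le CY$.

### 3.1. Location of the Ritz values

Let $\mathcal R=\{z:\operatorname{dist}(z,\Omega\cup\Lambda)\ge\eta\}$. On $\mathcal R$, the resolvents of all matrices of the form (2.1) with norm at most $K$ have a common bound, say $C_0/2$.

Call a matrix *split* if its resolvent is bounded by $C_0$ on $\mathcal R$ and it has exactly one eigenvalue, counted with multiplicity, in each $D_\zeta$. By a Neumann series and continuity, any matrix within $1/C_0$ of one of the matrices just described is split. The eigenvalues of a split matrix are at distance at least $1/C_0$ from $\mathcal R$.

We use two standard facts. For the first, let $M$ be split, with eigenpair $(\theta',x')$ and projector $\Pi$ belonging to $D_\zeta$. Let $\theta\in D_\zeta$ be an eigenvalue of any split matrix, let $\|x\|=1$, and put $r=Mx-\theta x$. Then

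$$\Pi x-x=\frac1{2\pi i}\oint_{\partial D_\zeta}\frac{(z-M)^{-1}r}{z-\theta}\,dz,\qquad(\theta'-\theta)\Pi x=\Pi r,$$

and consequently

$$\sin\angle(x,x')+|\theta-\theta'|\le C\|r\|.\tag{3.1}$$

For the second, suppose $M-M'$ has rank at most two and bounded norm, and both resolvents are bounded at $z$. Then

$$|\det(z-M)|\asymp|\det(z-M')|.\tag{3.2}$$

Indeed, each quotient is the determinant of the identity plus a bounded matrix of rank at most two.

Let $T_k$ be the trailing principal submatrix of $H_m$ with indices $k+1,\dots,m$.

**Lemma 3.1.** *There is $\omega\in(0,1]$ with the following property. If $(A,v_1)\in\mathcal A$ and $\|F_m\|\le\omega$, there is an index $k_0\le\min\{C,m+1\}$ such that:*

(a) *for $k<k_0$, every Ritz pair at step $k$ has computed residual norm at least $c$;*

(b) *for $k_0\le k\le m$, the matrix $H_k$ is split, and its projector $\Pi$ for each $D_\zeta$ satisfies $\|\Pi e_1\|\asymp1$;*

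(c) *for $k_0\le k<m$, we have $W(T_k)\subset\Omega_{\eta/2}$.*

*Proof.* Let $\xi>0$ be small. The constants in $O(\xi)$ below do not depend on $\xi$.

By Runge's theorem, there are polynomials $\phi_\zeta$ within $\xi$ of $1$ on $D_\zeta$, and within $\xi$ of $0$ on $\Omega_\eta$ and on the other discs. For every split $M$, Cauchy's formula shows that $\phi_\zeta(M)$ is within $O(\xi)$ of the corresponding projector.

Let $d$ exceed the degrees of these polynomials. Choose $h_*\le1$ so that $\|\phi_\zeta(M)-\phi_\zeta(M')\|\le\xi$ whenever $\|M\|,\|M'\|\le K+2$ and $\|M-M'\|\le2h_*$. Set $\omega=\min\{h_*,\xi\}$. Let $k_0$ be the first $k\le m$ with $k=d$ or $h_{k+1,k}\le h_*$, and let $k_0=m+1$ if there is none.

For $k<k_0$, we have $k<d$, and $h_{21},\dots,h_{k+1,k}$ all exceed $h_*$. Back substitution in $H_ku=\theta u$ bounds every component of $u$ by a constant times the last one. This proves (a) once $\xi$ is fixed.

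Suppose $k_0\le m$. Put $A'=A+F_{k_0}V_{k_0}^*$, and subtract $h_{k_0+1,k_0}v_{k_0+1}v_{k_0}^*$ from it if $k_0<d$. In either case $\|A'-A\|\le2h_*$, and

$$V_{k_0}\phi_\zeta(H_{k_0})e_1=\phi_\zeta(A')v_1=P_\zeta v_1+O(\xi).\tag{3.3}$$

Let $\mathcal U$ be the invariant subspace of $A$ for $\Lambda$. The projectors $P_\zeta$ are bounded and $\|P_\zeta v_1\|\ge1/K$. Thus every unit vector in $\mathcal U$ is within $O(\xi)$ of $\operatorname{Range}(V_k)$ for $k\ge k_0$.

Hence there is a unitary $Q=I+O(\xi)$ with $Q\mathcal U\subset\operatorname{Range}(V_k)$. The matrix $V_k^*QAQ^*V_k$ has norm at most $K$ and is unitarily similar to one of the form (2.1), with a compression of $B$ as its lower block. It differs from $H_k$ by $O(\xi)$, so $H_k$ is split for small $\xi$.

The vector $\phi_\zeta(H_k)e_1$ is within $\xi$ of $\phi_\zeta(H_{k_0})e_1$ padded with zeros. If $k_0=d$ or $k=k_0$ they are equal; otherwise, compare with the matrix obtained by setting $h_{k_0+1,k_0}$ to zero. Thus (3.3) gives $\|\Pi e_1\|\ge1/K-O(\xi)$, which proves (b).

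Finally, a unit vector orthogonal to $\operatorname{Range}(V_k)$ has a component $O(\xi)$ in $\mathcal U$. Its Rayleigh quotient for $A+F_mV_m^*$ is therefore within $O(\xi)$ of $\Omega$. This proves (c). ∎

### 3.2. Two polynomials that govern the decay

Assume the hypotheses of Lemma 3.1, with $k_0\le m$. For $k\ge k_0$, let $\theta_k(\zeta)$ be the eigenvalue of $H_k$ in $D_\zeta$; it is the Ritz value nearest to $\zeta$. Write $\theta_\zeta=\theta_m(\zeta)$, and let $u_\zeta$ be its unit eigenvector. Let $t_k(\zeta)$ be the norm of the last $m-k$ components of $u_\zeta$. Define

$$\chi_k(z)=\prod_{\zeta\in\Lambda}(z-\theta_k(\zeta)),\qquad \pi_k(z)=\frac{\det(z-H_k)}{h_{21}\cdots h_{k+1,k}\,\chi_k(z)},\qquad q_k(z)=\frac{\det(z-T_k)}{h_{k+2,k+1}\cdots h_{m+1,m}}.$$

Both $\pi_k$ and $q_k$ are polynomials with all zeros in $\Omega_\eta$. Statements involving $q_k$ or $\pi_m$ assume $h_{m+1,m}\ne0$.

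**Proposition 3.2.** *For $k_0\le k<m$ and $\zeta\in\Lambda$,*

$$t_k(\zeta)\le C\rho_k(\zeta),\tag{3.4}$$

$$t_k(\zeta)\asymp\frac1{|\pi_k(\theta_\zeta)|},\qquad t_k(\zeta)\asymp\rho_m(\zeta)\,|q_k(\theta_\zeta)|,\qquad \rho_m(\zeta)\asymp\frac1{|\pi_m(\theta_\zeta)|}.\tag{3.5}$$

*Moreover, $|\pi_k|$, $|\pi_m|$ and $|q_k|$ are at least $c$ outside $\Omega_\eta$.*

*Proof.* Estimate (3.4) is the version of [8, Proposition 2.2] needed here. The padded eigenvector of $H_k$ has residual norm $\rho_k(\zeta)$ for $H_m$, so the estimate follows from (3.1).

Cramer's rule for Hessenberg matrices gives

$$\frac1{q_k(z)}=h_{m+1,m}\,e_{m-k}^*(z-T_k)^{-1}e_1,\qquad \frac1{\pi_k(z)}=\chi_k(z)\,h_{k+1,k}\,e_k^*(z-H_k)^{-1}e_1.\tag{3.6}$$

Both functions are bounded by $C$ on $\partial\Omega_\eta$ and analytic outside $\Omega_\eta$, including at infinity. The maximum principle gives the last assertion, also for $\pi_m$.

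The last $m-k$ components of $u_\zeta$ form the vector $h_{k+1,k}(e_k^*u_\zeta)(\theta_\zeta-T_k)^{-1}e_1$. Lemma 3.1(c) and (3.6) therefore yield

$$t_k(\zeta)\asymp h_{k+1,k}|e_k^*u_\zeta|=\rho_m(\zeta)|q_k(\theta_\zeta)|.$$

For $k_0\le k\le m$, Cramer's rule also gives

$$h_{k+1,k}\,e_k^*(z-H_m)^{-1}e_1=\frac{R(z)}{\pi_k(z)\chi_m(z)},\qquad R(z)=\frac{\det(z-H_k)\det(z-T_k)}{\det(z-H_m)}\cdot\frac{\chi_m(z)}{\chi_k(z)},$$

with $R=1$ when $k=m$. For $k<m$, apply (3.2) to $H_m$ and the matrix obtained by setting $h_{k+1,k}$ to zero. It shows that $|R|\asymp1$ on $\partial D_\zeta$. Since $R$ has neither zeros nor poles in $D_\zeta$, the same holds inside.

Now take residues at $\theta_\zeta$ and use Lemma 3.1(b). We obtain $h_{k+1,k}|e_k^*u_\zeta|\asymp1/|\pi_k(\theta_\zeta)|$, which completes (3.5). ∎

## 4. Inexact Arnoldi method: the unmonitored gap

Let $\Delta_m=\|F_mu_\mu\|$ denote the gap of the Ritz pair at step $m$ whose Ritz value is nearest to $\mu$.

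**Theorem 4.1.** *For every $\sigma>0$ there are $\omega,C>0$, depending only on $\Omega,\Lambda,K,\sigma$, with the following property. Let $(A,v_1)\in\mathcal A$ and $0<\varepsilon<1$, and consider any run that satisfies (1.2) and $\|F_m\|\le\omega$.*

(i) *We have $\Delta_m\le C\varepsilon^{1/\tau-\sigma}$.*

(ii) *If $\rho_m(\lambda)\ge\varepsilon$, then $\Delta_m\le C\varepsilon^{\alpha'-\sigma}\rho_m(\mu)^{\alpha}$.*

(iii) *If every point of $\Omega$ is strictly closer to $\lambda$ than to $\mu$, then $\Delta_m\le C\varepsilon$. If every point is strictly closer to $\mu$, and $\rho_m(\lambda)>0$, then $\Delta_m\le C\varepsilon\,\rho_m(\mu)/\rho_m(\lambda)$.*

*Proof.* Take $\tau_1>\tau$ and $\tau_1'>\tau'$ close to these values. Choose $\eta$ by Lemma 2.2, and then $\omega$ by Lemma 3.1.

The first $\min\{k_0,m\}$ columns of $F_m$ have norm at most $C\varepsilon/m$, so they contribute at most $C\varepsilon$ to $\Delta_m$. If $k_0=m+1$, both computed residuals are $\asymp1$ and all claims follow. Assume $k_0\le m$. For $k_0\le k<m$, (1.2) and (3.4) give

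$$\|f_{k+1}\|\,|e_{k+1}^*u_\mu|\le\frac{C\varepsilon}{m}\,\frac{t_k(\mu)}{t_k(\lambda)}.\tag{4.1}$$

Apply Lemma 2.2 to fixed multiples of $\pi_k$, $q_k$ and $\pi_m$. By Proposition 3.2,

$$t_k(\mu)\le Ct_k(\lambda)^{1/\tau_1},\qquad t_k(\mu)\le C\rho_m(\mu)\Big(\frac{t_k(\lambda)}{\rho_m(\lambda)}\Big)^{\tau_1'},\qquad \rho_m(\mu)\ge c\rho_m(\lambda)^{\tau_1'}.\tag{4.2}$$

The last two inequalities require $\rho_m(\lambda)>0$.

(i) While $t_k(\lambda)>\varepsilon$, the first inequality in (4.2) bounds (4.1) by $C\varepsilon^{1/\tau_1}/m$. If $k_1$ is the first index $k\ge k_0$ with $t_k(\lambda)\le\varepsilon$, all later columns together contribute at most $\|F_m\|t_{k_1}(\mu)\le C\varepsilon^{1/\tau_1}$.

(ii) Define $\alpha_1,\alpha_1'$ from $\tau_1,\tau_1'$ as in (2.4). Raise the first two inequalities in (4.2) to the powers $1-\alpha_1$ and $\alpha_1$, and multiply them. By (2.5), the resulting power of $t_k(\lambda)$ is one. Hence

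$$\varepsilon\,\frac{t_k(\mu)}{t_k(\lambda)}\le C\varepsilon\,\frac{\rho_m(\mu)^{\alpha_1}}{\rho_m(\lambda)^{\alpha_1\tau_1'}}\le C\varepsilon^{\alpha_1'}\rho_m(\mu)^{\alpha_1}.$$

The third inequality in (4.2) gives $c\varepsilon^{\tau_1'}\le\rho_m(\mu)\le C$. So the initial contribution $C\varepsilon$ obeys the same bound. For the same reason, replacing $\alpha_1,\alpha_1'$ by $\alpha,\alpha'$ costs at most a factor $C\varepsilon^{-\sigma}$ when $\tau_1,\tau_1'$ are close enough to $\tau,\tau'$.

(iii) Take $\eta$ so small that the assumed comparison of distances persists for $\Omega_\eta$, $D_\lambda$ and $D_\mu$. In the first case, $|\pi_k(\theta_\lambda)|\le|\pi_k(\theta_\mu)|$ factor by factor, so $t_k(\mu)\le Ct_k(\lambda)$.

In the second case, $|q_k(\theta_\mu)|\le|q_k(\theta_\lambda)|$, so $t_k(\mu)/t_k(\lambda)\le C\rho_m(\mu)/\rho_m(\lambda)$. The same comparison for $\pi_m$ gives $\rho_m(\mu)\ge c\rho_m(\lambda)$, which covers the initial columns. In both cases, sum (4.1). ∎

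The second statement in (iii) refines Remark 3.2 of [8]. An eigenvalue that is closer than $\lambda$ to all of $\Omega$ may have a gap far above $\varepsilon$. Yet, as long as $\rho_m(\lambda)\ge\varepsilon$, its true residual is at most a constant times its computed residual.

## 5. Examples attaining the bounds

We need the following result [10, Chs. 3 and 4]. Let $E$ be compact with positive capacity, and let $\Phi_j$ be the monic orthogonal polynomials for $\nu_E$. Then

$$\|\Phi_j\|_{L^2(\nu_E)}^{1/j}\to\operatorname{cap}E,\qquad|\Phi_j(z)|^{1/j}\to e^{g_E(z)}\operatorname{cap}E.\tag{5.1}$$

The second limit is locally uniform outside the convex hull of $E$.

**Theorem 5.1.** *Let $K\ge\max\{\sqrt{s+1},\,2\max_{z\in\Omega\cup\Lambda}|z|\}$ and $\sigma>0$. In each situation below, there is a sequence of problems in $\mathcal A$ and runs satisfying (1.2), with $\varepsilon\to0$, $m=O(\log(1/\varepsilon))$, $\|F_m\|\to0$, and only one inexact product, such that*

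$$\Delta_m\ge\varepsilon^{\kappa+\sigma}.$$

(i) *Here $\kappa=1/\tau$, and both $\rho_m(\lambda)$ and $\rho_m(\mu)$ are at most $\varepsilon^2$.*

(ii) *Here $\tau'>1$, a number $x\in(1/\tau,\tau')$ is prescribed, and*

$$\kappa=\alpha'+\alpha x,\qquad\rho_m(\lambda)=\varepsilon,\qquad\rho_m(\mu)=\varepsilon^{x+o(1)}.$$

*The same lower bound holds for the true residual norm of the unmonitored pair, for $|\theta_\mu-\mu|$, and for the angle between its Ritz vector and the eigenvector of $A$. In the real case, $A$ is real symmetric.*

*Proof.* **The matrix.** Choose compact sets $E_1,E_2$ of positive capacity in the relative interior of $\Omega$, with Green's functions $g_1,g_2$. Fix $\ell_1,\ell_2>0$ and let $N\to\infty$. Put $n_i=\lfloor\ell_iN\rfloor$ and $m=n_1+n_2$.

Let $J_i$ be the $n_i\times n_i$ Hessenberg matrix of multiplication by $z$ in the orthonormal polynomial basis of $L^2(\nu_{E_i})$. Its field of values lies in the convex hull of $E_i$. The characteristic polynomials of its leading blocks are the $\Phi_j$, and the product of its first $j$ subdiagonal entries is $\|\Phi_j\|$. Set

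$$B=(J_1\oplus J_2)+\beta\,(e_{n_1+1}e_{n_1}^*+e_{n_1}e_{n_1+1}^*),$$

with $\beta>0$ fixed and so small that $W(B)\subset\Omega$. Choose $w\in\Omega$ and define

$$A=\operatorname{diag}(\Lambda)\oplus[w]\oplus B,\qquad v_1=(1,\dots,1;\,0;\,e_1)/\sqrt{s+1}.$$

Then $(A,v_1)\in\mathcal A$, and $A$ is real symmetric in the real case. Denote the first $s+1$ coordinate vectors by $x_\zeta$, $\zeta\in\Lambda$, and $x_w$. Let $\mathcal Z$ be their span.

For $j<m$, let $p_j$ be the polynomial of degree $j$ with $p_j(B)e_1=e_{j+1}$. It is the characteristic polynomial of the leading $j\times j$ block of $B$, divided by the first $j$ subdiagonal entries. By (3.2) and (5.1), uniformly for $j<m$ and $z$ in the discs $D_\zeta$,

$$\log|p_j(z)|=\Gamma_j(z)+o(N),\qquad\Gamma_j=\min\{j,n_1\}\,g_1+\max\{j-n_1,0\}\,g_2.\tag{5.2}$$

**The convergence curves.** Consider a run whose only error is $f\in\mathcal Z$ at step $k+1$, with $\|f\|\to0$. We allow $f=0$. This run is the exact Arnoldi process for $\tilde A=A+fv_{k+1}^*$.

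The space $\mathcal Z$ is invariant under $\tilde A$, and the last block of $\phi(\tilde A)v_1$ is $\phi(B)e_1/\sqrt{s+1}$ for every polynomial $\phi$. In particular, there is no breakdown before step $m$.

Let $(\tilde\zeta,\tilde x_\zeta)$ be the eigenpair of $\tilde A$ near $\zeta$, with $\|\tilde x_\zeta\|=1$ and projector $\tilde P_\zeta$. Then $\tilde\zeta\to\zeta$, $\tilde x_\zeta\in\mathcal Z$, and $\|\tilde P_\zeta v_1\|\asymp1$. Let $d_j(\zeta)$ be the distance from $\tilde x_\zeta$ to $\operatorname{Range}(V_j)$. We claim that

$$\rho_j(\zeta)\asymp d_j(\zeta)=e^{-\Gamma_j(\zeta)+o(N)},\qquad n_1\le j\le m.\tag{5.3}$$

For the upper bound on $d_j$, let $\chi$ be the characteristic polynomial of $\tilde A|_{\mathcal Z}$ divided by $z-\tilde\zeta$. The vector $p_{j-s-1}(\tilde A)v_1$ is within distance one of $\mathcal Z$, and $\chi(\tilde A)$ maps $\mathcal Z$ into the span of $\tilde x_\zeta$. Thus $\chi(\tilde A)p_{j-s-1}(\tilde A)v_1$, which lies in $\operatorname{Range}(V_j)$, is within $C$ of that span. Applying $\tilde P_\zeta$ shows that its norm is at least $c|p_{j-s-1}(\tilde\zeta)|$. Hence $d_j\le C/|p_{j-s-1}(\tilde\zeta)|$.

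For the lower bound, let $\phi(\tilde A)v_1$, with $\deg\phi<j$, be the best approximation to $\tilde x_\zeta$. Its last block gives $\|\phi(B)e_1\|\le Cd_j$. Since $d_j\to0$, applying $\tilde P_\zeta$ gives $|\phi(\tilde\zeta)|\ge c$. Expanding $\phi$ in the $p_i$ and using the Cauchy–Schwarz inequality, we find

$$c\le Cd_j\Big(\sum_{i<j}|p_i(\tilde\zeta)|^2\Big)^{1/2}.$$

With (5.2), these two bounds give the formula for $d_j$.

Next, (3.1) for $\tilde A$ shows that the Ritz pair is within $C\rho_j$ of $(\tilde\zeta,\tilde x_\zeta)$, so $d_j\le C\rho_j$. Conversely, $(\tilde\zeta,V_j^*\tilde x_\zeta)$ has residual $O(d_j)$ for $H_j$. By (3.1) for $H_j$, the Ritz pair is within $Cd_j$ of $(\tilde\zeta,\tilde x_\zeta)$, so $\rho_j\le Cd_j$. This proves (5.3).

**The inexact product.** Put $r_i=g_i(\mu)/g_i(\lambda)$. Choose $y\in(0,1)$ and set $\ell_1=y/g_1(\lambda)$. In the run with $f=0$,

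$$\sum_{k=n_1}^{m-1}|v_{k+1}^*x_\mu|^2=d_{n_1}(\mu)^2-d_m(\mu)^2.$$

Choose $k$ to maximize the summand. By (5.3),

$$|v_{k+1}^*x_\mu|=e^{-yr_1N+o(N)},\qquad\rho_k(\lambda)\le e^{-yN+o(N)}.$$

For a small fixed $\sigma'>0$, commit at step $k+1$ the error

$$f=e^{-(1-y+\sigma')N}(x_\mu+x_w).$$

For large $N$, this satisfies (1.2) with any $\varepsilon=e^{-N+o(N)}$.

Put $\delta_*=e^{-(1-y+\sigma')N}v_{k+1}^*x_\mu$. Since $v_{k+1}\perp x_w$, we have $\tilde Ax_w=wx_w$ and $\tilde Ax_\mu=(\mu+\delta_*)x_\mu+\delta_*x_w$. Therefore

$$\tilde\mu=\mu+\delta_*,\qquad\tilde x_\mu\parallel x_\mu+\frac{\delta_*}{\tilde\mu-w}\,x_w,\qquad|\delta_*|=e^{-(1-y+yr_1+\sigma')N+o(N)}.$$

The final Ritz pair is within $C\rho_m(\mu)$ of this perturbed eigenpair. If $\rho_m(\mu)=o(|\delta_*|)$, its eigenvalue and eigenvector errors for $A$ are at least $c|\delta_*|$. By (3.1) the same holds for its true residual, and hence for its gap. It remains to choose the parameters.

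**Case (i).** Take $\varepsilon=e^{-N}$ and assume, as we may, that $\sigma<1$. Choose $r_1$ near $1/\tau$, $y$ near $1$, and $\sigma'$ small, so that $1-y+yr_1+\sigma'<1/\tau+\sigma<2$. Take $E_2=E_1$, and take $\ell_2$ so large that (5.3) puts both final computed residuals below $\varepsilon^2$. Then $\rho_m(\mu)=o(|\delta_*|)$.

**Case (ii).** Choose $r_1<x$ near $1/\tau$, and $r_2>\max\{x,1\}$ near $\tau'$. Determine $y$ from $yr_1+(1-y)r_2=x$, and set $\ell_2=(1-y)/g_2(\lambda)$. Define $\varepsilon=\rho_m(\lambda)$ in the perturbed run. By (5.3), $\varepsilon=e^{-N+o(N)}$ and $\rho_m(\mu)=\varepsilon^{x+o(1)}$.

Since $x-(1-y+yr_1)=(1-y)(r_2-1)>0$, we have $\rho_m(\mu)=o(|\delta_*|)$ for small $\sigma'$. Finally,

$$1-y+yr_1=1-\frac{(1-r_1)(r_2-x)}{r_2-r_1}\longrightarrow1-\alpha(\tau'-x)=\alpha'+\alpha x$$

as $r_1\to1/\tau$ and $r_2\to\tau'$. ∎

The error in these examples is smaller than (1.2) permits by a positive power of $\varepsilon$. A constant safety factor in the rule, or a further power of $m$, therefore cannot exclude them. Part (ii) omits only $\tau'=1$, where $\alpha=1$ and $\alpha'=0$. There Theorem 4.1(ii) already bounds the gap by $C\varepsilon^{-\sigma}$ times the computed residual.

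**Corollary 5.2.** *Let $K$ be as in Theorem 5.1. The following are equivalent.*

(a) *The set $\Omega$ lies in a closed half-plane bounded by the perpendicular bisector of $\lambda$ and $\mu$.*

(b) *For each $\sigma>0$ there are $\omega,C>0$ such that every run on $\mathcal A$ with (1.2), $0<\varepsilon<1$, $\|F_m\|\le\omega$ and $\rho_m(\lambda)\ge\varepsilon$ satisfies*

$$\|AV_mu_\mu-\theta_\mu V_mu_\mu\|\le C\varepsilon^{-\sigma}\max\{\varepsilon,\rho_m(\mu)\}.$$

*Proof.* Condition (a) says that $\tau=1$ or $\tau'=1$. Then $\alpha+\alpha'=1$ by (2.5), and Theorem 4.1(ii) gives (b). Otherwise $\alpha+\alpha'<1$, and Theorem 5.1(ii) with $x=1$ contradicts (b). ∎

**Example 5.3.** Consider both ends of a symmetric spectrum: $\Omega=[-1,1]$ and $\lambda=-\mu=1+\delta$. Proposition 2.1 gives

$$\tau=\tau'=\max_{0<\ell\le1}\frac{\operatorname{arccosh}\big((2+\delta)/\ell-1\big)}{\operatorname{arccosh}(1+\delta/\ell)}.$$

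When both computed residuals are about $\varepsilon$, the worst true residual has exponent $\alpha+\alpha'=2/(\tau+1)$. If the iteration continues past the convergence of $\lambda$, the worst gap has exponent $1/\tau$. Rounded values follow.

| $\delta$ | $\tau$ | $2/(\tau+1)$ | $1/\tau$ |
|---|---|---|---|
| $1$ | 1.35 | 0.85 | 0.74 |
| $0.1$ | 3.12 | 0.49 | 0.32 |
| $0.01$ | 9.42 | 0.19 | 0.11 |

Taking $\ell=1/2$ shows that both exponents are $O(\sqrt\delta)$ as $\delta\to0$. The two eigenvalues are perfectly conditioned and equally far from $\Omega$. Nevertheless, for $\delta=0.01$ and $\varepsilon\to0$, about four fifths of the digits indicated by the unmonitored residual can be wrong.

## 6. Groups of monitored eigenvalues

Example 4.1 of [8] monitors three eigenvalues and observes a fourth. To cover this situation, let $\mathcal M\subset\Lambda\setminus\{\mu\}$ be nonempty, and replace $\rho_k(\lambda)$ in (1.2) by $\max_{\lambda\in\mathcal M}\rho_k(\lambda)$. Put

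$$\tau_{\mathcal M}=\sup_{E\subset\Omega}\frac{\min_{\lambda\in\mathcal M}g_E(\lambda)}{g_E(\mu)}\ge1 .$$

**Theorem 6.1.** *Suppose $\Omega$ has interior points. For this rule, Theorems 4.1(i) and 5.1(i) hold with $\tau_{\mathcal M}$ in place of $\tau$. Moreover, $\tau_{\mathcal M}=1$ if and only if there are weights $w_\lambda\ge0$ with sum one such that*

$$\prod_{\lambda\in\mathcal M}|\lambda-t|^{w_\lambda}\le|\mu-t|\qquad\text{for all }t\in\Omega.\tag{6.1}$$

*Proof.* Let $\tau_1>\tau_{\mathcal M}$. The dilation argument in Lemma 2.2 gives $\min_{\lambda\in\mathcal M}|p(\theta_\lambda)|\le|p(\theta_\mu)|^{\tau_1}$ for the polynomials considered there. Hence (4.1) and the first inequality of (4.2) hold with $\max_{\lambda\in\mathcal M}t_k(\lambda)$ in place of $t_k(\lambda)$. These are all that the proof of Theorem 4.1(i) uses.

For the lower bound, choose $E_1$ nearly extremal for $\tau_{\mathcal M}$, and let $\lambda$ minimize $g_1$ over $\mathcal M$. By (5.3), every monitored residual at the chosen step is at most $e^{-yN+o(N)}$. The construction in section 5 therefore obeys the group rule.

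If (6.1) holds, then (2.3) gives $\sum w_\lambda g_E(\lambda)\le g_E(\mu)$, so $\tau_{\mathcal M}=1$.

Suppose no such weights exist. By the separation theorem, the convex hull of the vectors $\big(\log(|\lambda-t|/|\mu-t|)\big)_{\lambda\in\mathcal M}$, $t\in\Omega$, meets the open positive orthant. Perturb a convex combination in that orthant so that its points are interior to $\Omega$ and its coefficients are rational. This gives a polynomial $p$ with zeros in the interior of $\Omega$ and with $|p(\lambda)|>|p(\mu)|$ for all $\lambda\in\mathcal M$. After multiplying $p$ by a large constant, $E=\{|p|\le1\}$ lies in $\Omega$ and shows that $\tau_{\mathcal M}>1$. ∎

Two monitored eigenvalues can thus protect a third that neither protects alone. Let $\Omega$ be the unit disc, $\mathcal M=\{2,-2\}$ and $\mu=3.3i$. Equal weights satisfy (6.1), because $|4-t^2|^{1/2}\le\sqrt5<2.3\le|\mu-t|$. However, the bisector of $\mu$ and either monitored eigenvalue is at distance $6.89/(2\sqrt{14.89})<1$ from the origin, so it cuts $\Omega$.

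## 7. Further comments

In the class $\mathcal A$, relaxing on one residual preserves a fixed fraction of the requested digits in the gap of every other wanted pair, and $1/\tau$ is the best such fraction. For Hermitian eigenvalues on the same side of the unwanted spectrum, either may be monitored: by Theorem 4.1(iii), the other true residual is $O(\max\{\varepsilon,\rho_m(\mu)\})$ as long as $\rho_m(\lambda)\ge\varepsilon$. When the bisector cuts $\Omega$, a small unmonitored residual can be misleading even if both pairs appear to converge at the same step.

The results concern exponents as $\varepsilon\to0$ with $\Omega$, $\Lambda$ and $K$ fixed. The constants do not depend on the dimension or on $m$. They do depend on the separation and on the starting vector through $K$, and we have not optimized them. The examples use an error of chosen direction, and their matrices vary with $\varepsilon$. Restarting, harmonic Ritz pairs, and wanted eigenvalues inside the field of values of the unwanted part are not covered.
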